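# The simple iterative algorithm for maxcut with $p=1$ is exponential and PSPACE-hard to predict on weighted paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple iterative (SI) algorithm of Shao, Zhang and Zhang for maxcut depends on a norm parameter $p\in[1,\infty]$ and reaches a local optimum in finitely many steps. We show how far this guarantee can be strengthened on weighted graphs of bounded degree. Let $p=1$ and start from the maximal Laplacian eigenvector. On a weighted path with $n$ vertices, SI can make $2^{n/4}$ strict improvements, its final cut can be as small as $1/2+O(1/n)$ times the optimum, and it is PSPACE-hard to decide whether that cut reaches a given value. These results hold under every tie-breaking rule. In contrast, for every $p>1$, SI makes $O(n^4\log n)$ strict improvements on graphs of maximum degree three. The smallest maximum degree that permits exponentially many improvements from some initial point is two for $p=1$ and four for $p>1$.

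## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and positive edge weights $w_{ij}$, and let $\operatorname{cut}(S)$ be the total weight of the edges leaving $S\subset V$. Shao, Zhang and Zhang [SZZ18] write the maxcut problem as

$$
\max_{S\subset V}\operatorname{cut}(S)=\frac12\max_{x\ne0}F(x),\qquad F(x)=\frac{I(x)}{\|x\|_\infty},\qquad I(x)=\sum_{\{i,j\}\in E}w_{ij}|x_i-x_j|.
$$

Their simple iterative (SI) algorithm increases $F$ by repeatedly solving a subproblem on the unit sphere of the $p$-norm. They prove finite-step convergence to a local optimum for every $p\in[1,\infty]$. They also test $p=1,2,\infty$ from the maximal eigenvector of the graph Laplacian, which we call the *spectral start*, and obtain cuts of similar, high quality. Jost and Zhang [JZ21] read these experiments as indicating convergence in polynomial time. We know of no earlier superpolynomial lower bound for SI.

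Much more is known about the discrete method FLIP, which moves one vertex at a time across the cut. It can take exponential time under every pivot rule, and finding a local optimum reachable from a given cut is PSPACE-hard [SY91]. Both facts persist at maximum degree four [MT10, Tsc12], where Michel and Scott [MS23] gave a particularly simple exponential family. Degree four is the limit, since FLIP stops after $O(n^2)$ moves on cubic graphs [Pol95]. For more general Boolean constraint problems, exponential lower bounds under every pivot rule have recently reached pathwidth three [KV26] and binary constraints of degree three [HHH26]. They cannot reach trees, where every ascent has length $O(n^2)$ [KCJ20].

In this work, we show that SI with $p=1$ meets these obstacles already on weighted **paths** and from the spectral start, although the signs of that starting vector form a maximum cut. First, SI can need $2^{n/4}$ iterations (see Theorem 3.1). Second, its worst-case approximation ratio on paths is exactly $1/2$ (see Theorem 3.2). Third, predicting the value of its final cut on a path is PSPACE-hard (see Theorem 3.4). Finally, $p=1$ is exceptional. For every $p>1$, the number of strict improvements is polynomial up to maximum degree three, and it can be exponential at degree four from a suitable initial cut (see Theorems 4.4 and 4.5).

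The mechanism is particular to SI. A step depends on a single threshold shared by all vertices, and for $p=1$ it erases every coordinate whose subgradient falls below that threshold. Distant parts of a path can therefore delay, reset and read one another. The recursive pattern, in which each level reruns the previous one, is familiar from [MT10, MS23]. The idea of showing that an algorithm for an easy problem implicitly solves a hard one comes from work on the simplex method [DS19, FS15].

Section 2 puts SI into threshold form. Section 3 constructs the paths, and Section 4 treats $p>1$. Section 5 contains closing remarks.

## 2. A threshold form of the iteration

Starting from $x^0\neq0$ with $F(x^0)>0$, SI computes

$$
x^{k+1}\in\operatorname*{arg\,min}_{\|x\|_p=1}\{r^k\|x\|_\infty-(x,s^k)\},\qquad r^k=F(x^k). \tag{2.1}
$$

We work with $z^k=x^k/\|x^k\|_\infty$. If the minimizer is not unique, SI takes a vertex of the polytope of minimizers in this normalization. Step $k$ is *improving* if $r^{k+1}>r^k$. When discussing one step, we drop $k$ and mark the next iterate by a prime.

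The subgradient $s\in\partial I(z)$ is selected as follows [SZZ18, Section 3.2]. Put

$$
p_i=\sum_{j:z_j<z_i}w_{ij}-\sum_{j:z_j>z_i}w_{ij},\qquad q_i=\sum_{j:z_j=z_i}w_{ij},
$$

and, with $\operatorname{sign}(0)=1$, define the *key* of vertex $i$ by

$$
\bar p_i=\begin{cases}p_i\mp q_i,&z_i=\pm1,\\ p_i+\operatorname{sign}(p_i)q_i,&|z_i|<1.\end{cases} \tag{2.2}
$$

Sort the vertices in increasing lexicographic order of $(z_i,\bar p_i)$, breaking any remaining ties arbitrarily, and set

$$
s_i=\sum_{j\text{ before }i}w_{ij}-\sum_{j\text{ after }i}w_{ij}. \tag{2.3}
$$

Only the relative order of adjacent vertices matters. Writing $d_i$ for the weighted degree, we have $|\bar p_i|,|s_i|\le d_i$. If $z$ vanishes at $i$ and at all its neighbors, then $\bar p_i=d_i$. Moreover, $(z,s)=r$ and $(y,s)\le I(y)$ for all $y$.

Define

$$
g=\|s\|_1-r=\sum_i(|s_i|-z_is_i)\ge0
$$

and, for $t\ge0$,

$$
\Phi(t)=r-\sum_i(|s_i|-t)_+=\sum_i\min\{|s_i|,t\}-g. \tag{2.4}
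$$

If $g>0$, the nondecreasing function $\Phi$ has a unique zero $\tau$, and $g/n\le\tau<\|s\|_\infty$. We call $\tau$ the *threshold*.

**Lemma 2.1 (threshold form).** *If $g=0$ or $p=\infty$, then $z'\in\{\pm1\}^n$ and $z_i's_i\ge0$ for all $i$. If $g>0$ and $1<p<\infty$, then*

$$
z_i'=\operatorname{sign}(s_i)\min\{1,(|s_i|/\tau)^{1/(p-1)}\}.
$$

*If $g>0$ and $p=1$, then*

$$
z_i'=\begin{cases}\operatorname{sign}(s_i),&|s_i|>\tau,\\0,&|s_i|<\tau,\end{cases} \tag{2.5}
$$

*with either value allowed when $|s_i|=\tau$. For every $p$, if $g>0$ then*

$$
r'\ge\sum_{|s_i|>\tau}|s_i|>r. \tag{2.6}
$$

*Proof.* The formulas restate [SZZ18, Theorem 3.3], whose quantities $a_i$ equal $|s_i|/\tau$. For $p=1$ there is also a direct check. If $\|y\|_\infty=1$, then

$$
(y,s)-\tau\|y\|_1\le\sum_i(|s_i|-\tau)_+=r.
$$

Thus the objective in (2.1) at $y/\|y\|_1$ is at least $-\tau$, and the equality cases give (2.5). Finally, (2.6) follows from $r'\ge(z',s)$ and $\Phi(\tau)=0$. ∎

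The *gain* of a vertex at a cut is the change in cut value caused by flipping it. If $z\in\{\pm1\}^n$ and all gains are negative, then $z_is_i>0$ for all $i$, and SI stays at $z$ forever.

For $z\in\{0,\pm1\}^n$, Eq. (2.4) becomes

$$
\Phi(t)=\sum_{z_i\ne0}\min\{|s_i|,t\}-\sum_{z_i=0}(|s_i|-t)_+-2\sum_{z_is_i<0}|s_i|. \tag{2.7}
$$

In particular, zero coordinates with small subgradients have no influence on the threshold. We say that a step *wakes* a set $U$ of zero coordinates if it sets $z_i'=\operatorname{sign}(s_i)$ on $U$ and changes nothing else.

**Lemma 2.2.** *Let $p=1$, $z\in\{0,\pm1\}^n$ and $z_is_i\ge0$ for all $i$. For a nonempty set $U$ of zero coordinates, put*

$$
t=\frac{\sum_{i\in U}|s_i|}{|U\cup\operatorname{supp}z|}.
$$

*If $|s_i|>t$ on $U\cup\operatorname{supp}z$ and $|s_i|<t$ elsewhere, then $\tau=t$ and the step wakes $U$.*

*Proof.* Eq. (2.7) gives $\Phi(t)=0$. Now apply (2.5). ∎

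All our paths begin with four vertices $h_1,\ldots,h_4$, called the *head*. The remaining vertices form the *body*.

**Lemma 2.3 (first step).** *Suppose that the first four edges of a path have weights $H,H,H,1$, where $H\ge40$, and that all other weights are at most $H/40$. For $p=1$ and either sign of the spectral start, the first step is improving, and $z^1$ alternates between $+1$ and $-1$ on the head and vanishes on the body.*

*Proof.* Changing the signs of alternate coordinates turns the Laplacian into an irreducible nonnegative matrix. Hence its largest eigenvalue $\lambda$ is simple, and $z=z^0$ has nonzero entries of alternating signs. It follows that $s_i=\operatorname{sign}(z_i)d_i$, that $r=\sum_id_i|z_i|$, and that

$$
\lambda|z_i|=\sum_jw_{ij}(|z_i|+|z_j|). \tag{2.8}
$$

The test vector $(1,-2,1,0,\ldots,0)$ shows $\lambda\ge3H$. Applying (2.8) where $|z_i|=1$ gives $r\ge\lambda$, so $\Phi(H)=r-2H-1>0$.

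At $h_1$, Eq. (2.8) gives $|z_{h_1}|\le H/(\lambda-H)\le1/2$. In particular, $g>0$. The degrees in the body are at most $D=H/20$. If $Z$ denotes the sum of $|z_i|$ over the body, summing (2.8) gives $\lambda Z\le2DZ+1$, whence $Z\le1$. Therefore $r\le\frac{11}2H+1+D$, and

$$
\Phi(D)=r-(6H+1-4D)<0.
$$

Thus $D<\tau<H$, and (2.5) proves the claim. ∎

## 3. Lower bounds on paths

Throughout this section, $p=1$ and SI uses the spectral start, with either sign. In the runs below, adjacent vertices never have equal pairs $(z_i,\bar p_i)$, and no $|s_i|$ equals $\tau$. The results therefore hold under every tie-breaking rule. We abbreviate $\pm1$ to $\pm$.

### 3.1. Number of iterations

**Theorem 3.1 (exponential lower bound).** *For every $L\ge1$, there is a path with $n=4L+4$ vertices and positive integer weights of $O(n\log n)$ bits on which SI with $p=1$, from the spectral start, makes exactly $3\cdot2^L-2\ge2^{n/4}$ improving steps.*

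*Proof.* Put

$$
N=100n,\qquad \varepsilon_j=N^{L+1-j},\qquad W_j=N^{L+j},\qquad H=N^{2L+1}.
$$

The head is followed by blocks $1,\ldots,L$, and consecutive pieces are joined by unit edges. Block $j$ has four vertices, and its edges have weights $2W_j,\ W_j+\varepsilon_j,\ W_j$.

A block takes the following states. We omit its index and the contributions $\pm1$ of the unit edges to its end vertices.

| state | $z$ | $s$ |
|---|---|---|
| A | $(0,0,0,0)$ | $(-2W,\ 3W+\varepsilon,\ -\varepsilon,\ -W)$ |
| B | $(-,+,0,-)$ | $(-2W,\ 3W+\varepsilon,\ -\varepsilon,\ -W)$ |
| C | $(-,+,-,-)$ | $(-2W,\ 3W+\varepsilon,\ -2W-\varepsilon,\ W)$ |
| D | $(-,+,-,+)$ | $(-2W,\ 3W+\varepsilon,\ -2W-\varepsilon,\ W)$ |

Indeed, in state A the two middle keys are $3W+\varepsilon$ and $2W+\varepsilon$, while the first and last are at most $2W+1$ and $W+1$. In state C the third key is $-\varepsilon$ and the fourth is at least $W-1$.

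We prove the following by induction on $j$. Suppose that the head alternates, blocks $1,\ldots,j$ are in state A, and every later block is in state B or D. Then $3(2^j-1)$ improving steps bring blocks $1,\ldots,j$ to state D and change nothing else.

The case $j=0$ is empty. Let $j\ge1$, $W=W_j$ and $\varepsilon=\varepsilon_j$. The vertices of earlier blocks, and the zero vertices of later blocks, have $|s_i|\le4W/N$. All other vertices outside block $j$ have $|s_i|>W$.

*From A to B.* Apply Lemma 2.2 to vertices $1,2,4$ of block $j$. The numerator is within $2$ of $6W+\varepsilon$, and the denominator lies between $7$ and $n$. Hence $4W/N<t<W-1$, and these three vertices wake. By induction, the earlier blocks then reach state D.

*From B to C.* Vertex $3$ of block $j$ has $|s_i|=\varepsilon$. Every other zero vertex now has $|s_i|\le\varepsilon/N$, and every nonzero vertex has $|s_i|>\varepsilon$. By Lemma 2.2, vertex $3$ wakes.

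*From C to D.* Vertex $4$ now has $z_is_i<0$, so $\tau\ge g/n\ge2(W-1)/n>4W/N$. By (2.7),

$$
\Phi(W-1)\ge4(W-1)-2(W+1)>0,
$$

so $\tau<W-1$. Thus block $j$ enters state D, and all earlier blocks return to state A. By induction, they reach state D a second time.

The total is $3+2\cdot3(2^{j-1}-1)=3(2^j-1)$ steps, as claimed. Lemma 2.3 supplies one initial step and the hypothesis for $j=L$. At the end all gains are negative. ∎

### 3.2. Quality of the final cut

By [SZZ18, Theorem 3.7], the iterates eventually are cuts with no positive gain. Such a cut contains at least half of the total weight. For $p=1$, no better constant is possible even on paths.

**Theorem 3.2 (ratio one half).** *For every $m\ge3$, there is a path with $n=4m+3$ vertices and positive integer weights of size $O(n)$ on which SI with $p=1$, from the spectral start, ends at a cut of value at most $1/2+O(1/n)$ times the optimum.*

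*Proof.* Put $B=10n$ and $H=40(B+3)$. Join the head by a unit edge to a body with vertices $1,\ldots,4m-1$, whose edge weights repeat the pattern

$$
B+3,\quad B+1,\quad B+2,\quad B.
$$

After the first step the body is zero. For its interior vertices with $i\equiv2,3,0,1\pmod4$, the keys are $2B+4,\ 2B+3,\ 2B+2,\ 2B+3$, and hence

$$
s_i=2B+4,\quad1,\quad-2B-2,\quad-3,
$$

respectively. Its two end vertices have $-B-4\le s_i\le-B-1$. This description of $s$ remains valid for the following three applications of Lemma 2.2.

1. The $2m-1$ even vertices wake. Here $t$ is $(2m-1)/(2m+3)$ times a number in $[2B+2,2B+4]$, so $B+4<t<2B+2$.
2. The two end vertices wake, with $3<t<B$.
3. All remaining vertices wake, with $t=4(m-1)/n<1$.

All edges of weight $B+3$ or $B+2$ are now cut, as is the last edge. The other $2m-2$ edges of the body are uncut. All gains are negative, so this cut is final. It misses weight at least $(2m-2)B$, while the optimum equals the total weight and is at most $(4m+119)(B+3)$. ∎

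### 3.3. A path that executes a recursive program

We now add one bit of memory to each block. Let $L\ge1$ and $n=10L+4$. Take positive integers $\alpha_1,\ldots,\alpha_{L-1}$, put $\alpha_0=1$ and $\alpha_L=0$, and choose an integer $N\ge\max\{100n,\sum_i\alpha_i\}$. Define

$$
\varepsilon_j=N^{L+1-j},\quad\beta=N^{L+1},\quad c_j=\beta N^{3j-2},\quad\ell_j=Nc_j,\quad H=c_{L+1}.
$$

Finally, take numbers $\theta_j\in\mathbb Z+\frac12$ with $|\theta_j|\le c_j$ for $1\le j\le L$.

The program acts on bits $b_1,\ldots,b_L$, and a further bit $b_0$ is fixed. Put

$$
\Lambda_j(b)=2\sum_{1\le i<j}c_ib_i-\sum_{i=0}^L\alpha_ib_i. \tag{3.1}
$$

This is an integer with $|\Lambda_j(b)|\le c_j$. The procedure $\operatorname{Run}(0)$ does nothing. For $j\ge1$, the procedure $\operatorname{Run}(j)$ is

$$
b_j\leftarrow0;\qquad\operatorname{Run}(j-1);\qquad b_j\leftarrow[\Lambda_j(b)<\theta_j];\qquad\operatorname{Run}(j-1), \tag{3.2}
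$$

where brackets denote the truth value, $0$ or $1$.

The corresponding path consists, from left to right, of

$$
\text{head},\ u_0,\ \text{block }1,\ u_1,\ \text{block }2,\ \ldots,\ u_{L-1},\ \text{block }L.
$$

Each $u_i$ is a single vertex, called a *sensor*. Its left edge has weight $\alpha_i$ and its right edge has weight $\beta$. Block $j$ has nine vertices, numbered $1,\ldots,9$, and its edges have weights

$$
2W_j,\quad W_j+\varepsilon_j,\quad W_j,\quad c_j+1,\quad c_j,\quad2\ell_j,\quad2c_j,\quad\ell_j.
$$

Vertices 1–4 act as in Theorem 3.1. Vertices 6–9 store the bit $b_j$, and $u_j$ makes it visible to the threshold. Vertex 5 keeps the number of large subgradient coordinates the same during both recursive calls.

It remains to define $W_j$. Put

$$
M_j=4+8(L-j),\qquad\kappa_i=8W_i+6\ell_i+2c_i+\beta+2\varepsilon_i+\alpha_i+1,
$$

and set, successively for $j=1,\ldots,L$,

$$
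2W_j=(M_j+7)(\ell_j+\alpha_j)+\ell_j+2c_j+3+\sum_{1\le i<j}\kappa_i+\sum_{i=0}^{L-1}(\beta+\alpha_i)+2\theta_j. \tag{3.3}
$$

By induction,

$$
(M_j+8)\ell_j\le2W_j\le(M_j+9)\ell_j,\qquad\text{and hence}\qquad6\ell_j\le W_j\le n\ell_j. \tag{3.4}
$$

Indeed, the earlier cases give $\kappa_i\le9n\ell_i$ and $\sum_{i<j}\kappa_i\le c_j$. Also $(M_j+7)\alpha_j+3+\sum_i(\beta+\alpha_i)\le n\beta\le c_j$. Thus $2W_j-(M_j+8)\ell_j$ lies in $[0,6c_j]$.

**Lemma 3.3 (simulation).** *On this path, SI with $p=1$ from the spectral start ends at a cut whose uncut edges have total weight*

$$
\sum_{j=1}^L(3-2b_j)c_j+\sum_{i=0}^{L-1}\alpha_ib_i. \tag{3.5}
$$

*Here $b_0=[z^0_{h_4}>0]$, and $b_1,\ldots,b_L$ are the bits left by $\operatorname{Run}(L)$.*

*Proof.* A block takes the states in the following table, where its index is omitted. The two adjacent sensors will be zero in states I, II, III and VI, and zero or $+$ otherwise. In every state,

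$$
s_2=3W+\varepsilon,\qquad s_7=2\ell+2c.
$$

Moreover, $s_1=-2W+\beta$ in state I and $s_1=-2W-\beta$ in all other states.

| state | $z_1\cdots z_9$ | $s_3$ | $s_4$ | $s_5$ | $s_6$ | $s_8$ | $s_9$ |
|---|---|---|---|---|---|---|---|
| I | `0000 0 0000` | $-\varepsilon$ | $-W+c+1$ | $-2c-1$ | $-2\ell+c$ | $\ell-2c$ | $-\ell+\alpha$ |
| II | `-+0- 0 0000` | $-\varepsilon$ | $-W-c-1$ | $1$ | $-2\ell+c$ | $\ell-2c$ | $-\ell+\alpha$ |
| III | `-+0- 0 -++-` | $-\varepsilon$ | $-W-c-1$ | $2c+1$ | $-2\ell-c$ | $\ell-2c$ | $-\ell-\alpha$ |
| IV | `-+0- + -++-` | $-\varepsilon$ | $-W-c-1$ | $2c+1$ | $-2\ell-c$ | $\ell-2c$ | $-\ell-\alpha$ |
| V | `-+-- + -++-` | $-2W-\varepsilon$ | $W-c-1$ | $2c+1$ | $-2\ell-c$ | $\ell-2c$ | $-\ell-\alpha$ |
| VI$_0$ | `-+-+ 0 -+0-` | $-2W-\varepsilon$ | $W+c+1$ | $-1$ | $-2\ell-c$ | $\ell-2c$ | $-\ell-\alpha$ |
| VII$_0$ | `-+-+ 0 -++-` | $-2W-\varepsilon$ | $W+c+1$ | $-1$ | $-2\ell-c$ | $\ell-2c$ | $-\ell-\alpha$ |
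| VI$_1$ | `-+-+ 0 -+00` | $-2W-\varepsilon$ | $W+c+1$ | $-1$ | $-2\ell-c$ | $-\ell-2c$ | $\ell+\alpha$ |
| VII$_1$ | `-+-+ 0 -+-+` | $-2W-\varepsilon$ | $W+c+1$ | $-1$ | $-2\ell-c$ | $-\ell-2c$ | $\ell+\alpha$ |

To verify the table from (2.3), we compare the keys of adjacent vertices with equal values.

- In state I the keys are $2W+\beta$, $3W+\varepsilon$, $2W+\varepsilon$, $W+c+1$, $2c+1$, $2\ell+c$, $2\ell+2c$, $\ell+2c$, $\ell+\alpha$. The last five are the same in state II.
- If $z_7=z_8=+$, then $\bar p_8=\ell-2c<2\ell-2c=\bar p_7$.
- In state V, $\bar p_3=-\varepsilon<W-c-1=\bar p_4$.
- In state VI$_1$, $\bar p_8=-\ell-2c<\ell+\alpha=\bar p_9$.
- A sensor has key at most $2\beta$. A neighbor with the same value has key $2W+\beta$, $\ell\pm\alpha$ or $H-1$, so the sensor comes first.

Assign the bit $0$ to a block in state IV or V, and the bit $b$ to a block in state VII$_b$. When all blocks are in these states,

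$$
s_{u_i}=\beta+\alpha_i-2\alpha_ib_i. \tag{3.6}
$$

Call a block *resting* if it is in state IV, VII$_0$ or VII$_1$. A resting block has exactly eight nonzero vertices, and each of them has $z_is_i>2c$.

We prove the following claim by induction on $j$.

> Suppose that the head alternates, all blocks after $j$ are resting, and all sensors and blocks $1,\ldots,j$ are zero. Then SI reaches a point at which all sensors are $+$ and each block $i\le j$ is in state VII$_{b_i}$, with the bits produced by $\operatorname{Run}(j)$. The head and the later blocks do not change.

For $j=0$, apply Lemma 2.2 to the $L$ sensors. Their subgradients lie in $[\beta-N,\beta+N]$ and the denominator is $9L+4$, so $\beta/14<t<\beta/8$. All other zero vertices have $|s_i|\le\beta/N$. Hence the sensors wake.

Let $j\ge1$, and omit the index $j$. The head and the later blocks have exactly $M$ nonzero vertices, all with $|s_i|>4W$. By (3.4), the sensors, the vertices of earlier blocks and the zero vertices of later blocks all have

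$$
|s_i|\le2c/N<c/n. \tag{3.7}
$$

**Stage 1: the first call.** Three applications of Lemma 2.2 take block $j$ from state I to state IV. The hypotheses follow from (3.4), (3.7) and these ranges for $t$.

| step | $U$ | $t$ | range of $t$ |
|---|---|---|---|
| I → II | $\{1,2,4\}$ | $(6W+\varepsilon-\beta-c-1)/(M+3)$ | $(3\ell,\ 6W/7)$ |
| II → III | $\{6,7,8,9\}$ | $(6\ell-c-\alpha)/(M+7)$ | $(5\ell/n,\ 6\ell/11)$ |
| III → IV | $\{5\}$ | $(2c+1)/(M+8)$ | $(2c/n,\ c)$ |

Block $j$ is now resting with bit $0$. By induction, SI executes $\operatorname{Run}(j-1)$.

**Stage 2: the comparison.** Apart from vertex 3 of block $j$, every zero vertex now has $|s_i|\le\varepsilon/N$. Every nonzero vertex has $|s_i|\ge\beta-N>\varepsilon$. So vertex 3 wakes, and block $j$ enters state V.

At this point vertex 4 of block $j$ is the only vertex with $z_is_i<0$. We evaluate (2.7) at $t_*=\ell+\alpha=|s_9|$. Exactly $M+7$ vertices have $|s_i|\ge t_*$, and all are nonzero. Vertices 5 and 8 of block $j$ together contribute $\ell+1$. By the table, the nonzero vertices of an earlier block $i$ contribute $\kappa_i+4c_ib_i$. Using (3.6) and then (3.3), we obtain

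$$
\begin{aligned}
\Phi(t_*)={}&(M+7)t_*+\ell+1+\sum_{1\le i<j}(\kappa_i+4c_ib_i)\\
&+\sum_{i=0}^{L-1}(\beta+\alpha_i-2\alpha_ib_i)-2(W-c-1)\\
={}&2\bigl(\Lambda_j(b)-\theta_j\bigr).
\end{aligned} \tag{3.8}
$$

This number is nonzero and has absolute value at most $4c$. The slope of $\Phi$ on $[0,2\ell]$ is at least $M+6\ge10$, so $|\tau-t_*|<c$.

Consequently, the step flips vertex 4 and sets vertices 5 and 8, all sensors and all earlier blocks to zero. It sets vertex 9 to zero exactly when $\tau>t_*$, which by (3.8) means $\Lambda_j(b)<\theta_j$. Nothing else changes. Thus block $j$ enters state VI$_{b_j}$, with the bit prescribed by (3.2).

**Stage 3: the second call.** Apply Lemma 2.2 with $U=\{8\}$ in state VI$_0$ and with $U=\{8,9\}$ in state VI$_1$. The denominator is $M+8$, and $\ell/(2n)<t<\ell/2$ in both cases. Block $j$ enters the resting state VII$_{b_j}$. By induction, SI executes $\operatorname{Run}(j-1)$ again, which proves the claim.

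By Lemma 2.3, the claim applies with $j=L$ after the first step. At its conclusion, the only zero vertices are the vertices numbered 5, each with $s_i=-1$. They wake together, with $t=L/n<1$.

The uncut edges are now the edge $\{5,6\}$ of every block, the edge $\{7,8\}$ of every block with bit $0$, and the left edge of every sensor $u_i$ with $b_i=1$. This gives (3.5). All gains are negative, so the cut is final. ∎

### 3.4. Hardness of predicting the final cut

We use the subset-sum game. Given nonnegative integers $a_1,\ldots,a_d,T$ in binary, with $d$ even, it is PSPACE-complete to decide whether

$$
\forall\xi_d\,\exists\xi_{d-1}\cdots\forall\xi_2\,\exists\xi_1:\qquad\sum_{t=1}^da_t\xi_t=T, \tag{3.9}
$$

where each $\xi_t$ ranges over $\{0,1\}$. This is [FJ13, Lemma 2], which builds on [Tra06]. There, each move selects one of two numbers. Subtracting the smaller one from both and from the target gives (3.9), unless the target becomes negative and the instance is trivially false.

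**Theorem 3.4 (PSPACE-hardness).** *Given a path with positive integer weights and an integer $\gamma$, all in binary, it is PSPACE-hard to decide whether SI with $p=1$, from the spectral start, ends at a cut of value at least $\gamma$. Hardness holds on instances for which the answer is independent of tie-breaking and of the sign of the start.*

*Proof.* Define

$$
f_0(X)=[X=T],\qquad f_t(X)=[f_{t-1}(X)=f_{t-1}(X+a_t)=0].
$$

Each recursion is a negated existential quantifier. Since $d$ is even, (3.9) holds if and only if $f_d(0)=1$.

Take $L=3d+2$ and $Q=L+1$. Set $\alpha_{3t}=Qa_t+1$ for $1\le t\le d$, and $\alpha_i=1$ for all other $i<L$. Put $N=100n+\sum_i\alpha_i+Q(T+1)$. Choose

$$
\theta_1=\tfrac12-Q(T+1),\qquad\theta_2=\tfrac12-QT,
$$

and, for $j=3,6,\ldots,3d$,

$$
\theta_j=c_{j-1}+\tfrac12,\qquad\theta_{j+1}=c_j+\tfrac12,\qquad\theta_{j+2}=2c_j+c_{j-1}+\tfrac12.
$$

These parameters satisfy the requirements of Section 3.3. We claim that, whatever $b_0$ and the later bits are, $\operatorname{Run}(3t+2)$ ends with

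$$
b_{3t+2}=f_t(X),\qquad\text{where }X=\sum_{u=t+1}^da_ub_{3u}. \tag{3.10}
$$

For $t=0$, we have $\sum_i\alpha_ib_i=QX+\eta$ with $0\le\eta\le Q-1$ throughout the call. Thus $\operatorname{Run}(1)$ gives $b_1=[X>T]$. If $b_1=1$, then $\Lambda_2\ge2c_1-N>\theta_2$. If $b_1=0$, then $\Lambda_2<\theta_2$ exactly when $X\ge T$. Hence $b_2=[X=T]$.

Let $t\ge1$ and $j=3t$. In $\Lambda_j$, $\Lambda_{j+1}$ and $\Lambda_{j+2}$, the part

$$
2\sum_{1\le i<j-1}c_ib_i-\sum_i\alpha_ib_i
$$

has absolute value less than $c_{j-1}-1$, so it affects none of the following comparisons.

In $\operatorname{Run}(j)$, the first call leaves $b_{j-1}=f_{t-1}(X)$. The comparison sets $b_j=1-f_{t-1}(X)$, and the second call leaves $b_{j-1}=f_{t-1}(X+a_tb_j)$. The final pair $(b_j,b_{j-1})$ is therefore one of $(0,1),(1,0),(1,1)$. It depends only on $X$, and it equals $(1,0)$ exactly when $f_t(X)=1$.

Next, $\operatorname{Run}(j+1)$ sets $b_{j+1}=1-b_j$ and reproduces the same pair. For the three possible pairs, the remaining part of $\Lambda_{j+2}$ is

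$$
2c_{j+1}+2c_{j-1},\qquad2c_j,\qquad2c_j+2c_{j-1},
$$

respectively. Only in the middle case is $\Lambda_{j+2}<\theta_{j+2}$. This proves (3.10).

Thus $b_L=1$ exactly when (3.9) holds. By (3.5), the final uncut weight is less than $2c_L$ if $b_L=1$, and at least $3c_L$ otherwise. Let $\gamma$ be the total weight minus $2c_L$. Doubling $\gamma$ and all weights makes them integers and does not change the iterates. They have $O(L\log N)$ bits and are computable in polynomial time. ∎

**Remark 3.5.** Suppose instead that an initial point in $\{0,\pm1\}^n$ is part of the input, and that ties are resolved by a fixed polynomial-time rule depending only on the graph and the current iterate. Then the problem is PSPACE-complete. For hardness, start from $z^1$. For membership, simulate $3^n$ steps in polynomial space.

## 4. Degree thresholds for all values of $p$

### 4.1. Polynomial upper bounds

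For $p>1$, small coordinates shrink but keep the sign of the subgradient. This rules out the resets used above. Put $S^k=\{i:z_i^k>0\}$.

**Lemma 4.1.** *Let $p>1$. The vertices of $S^k\triangle S^{k+1}$ can be flipped one at a time, starting from $S^k$, with nonnegative gain at every flip. Moreover,*

$$
\operatorname{cut}(S^k)\le\tfrac12\|s^k\|_1\le\operatorname{cut}(S^{k+1}). \tag{4.1}
$$

*Proof.* Write $s=s^k$. By Lemma 2.1, $\{i:s_i>0\}\subset S^{k+1}\subset\{i:s_i\ge0\}$. The set $S^k$ is a final segment of the order defining $s$.

First remove the vertices of $S^k\setminus S^{k+1}$ in increasing order. When $i$ is removed, all later vertices are still on its side, so its gain is at least $-s_i\ge0$. Then add the vertices of $S^{k+1}\setminus S^k$ in decreasing order. When $i$ is added, all earlier vertices are still on its side, so its gain is at least $s_i\ge0$.

By (2.3), $\sum_{i\in S}s_i\le\operatorname{cut}(S)$ for every $S$, with equality for final segments. Since $\sum_is_i=0$, the largest value of this sum is $\|s\|_1/2$, and it is attained at $S^{k+1}$. This gives (4.1). ∎

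In particular, for $p>1$ and the spectral start on a connected bipartite graph, every $S^k$ is a maximum cut.

We next need Poljak's quadratic bound [Pol95] in a form that also allows flips of gain zero. The idea of replacing the weights by equivalent small integers is his. We include a proof that covers ties.

**Lemma 4.2.** *In a graph of maximum degree at most three, a sequence of flips with nonnegative gains contains at most $18n^2$ flips with positive gain.*

*Proof.* For each vertex $v$, we define a symmetric nonnegative matrix $t^v$, indexed by the incident edges, with row sums $w_e$. Let the incident weights be $w_a\ge w_b\ge w_c$, padded with zeros if necessary. If $w_a\ge w_b+w_c$, put

$$
t^v_{ab}=w_b,\qquad t^v_{ac}=w_c,\qquad t^v_{aa}=w_a-w_b-w_c.
$$

Otherwise put $t^v_{ab}=(w_a+w_b-w_c)/2$, and similarly for the other two pairs. Entries not determined by symmetry are zero.

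Let $\xi_e=1$ for an uncut edge and $\xi_e=-1$ for a cut edge. The gain of $v$ is

$$
\tfrac12\sum_{e,f}(\xi_e+\xi_f)t^v_{ef}.
$$

Any two positive entries of $t^v$ share an index, so all nonzero terms have the same sign. Hence the sign of the gain depends only on the cut and on the support of $t^v$.

Form a digraph whose nodes are the oriented edges of $G$, and send flow $t^v_{uv,vu'}$ from $(u,v)$ to $(v,u')$. This is a circulation with at most $6n$ positive arcs, and it is invariant under reversal of walks. For each positive arc, choose a simple directed cycle of positive arcs through it. Sum the unit flows on these cycles and on their reversals.

The result defines symmetric integer matrices with the same supports as the $t^v$. By flow conservation, their row sums agree at the two ends of each edge. These sums are integer weights of size at most $12n$ for which every gain has its original sign. Their total is at most $18n^2$, which proves the bound. ∎

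SI may improve $F$ without changing $S^k$. We bound such steps by a scale argument in the spirit of Radzik's analysis of Newton's method [Rad92].

**Lemma 4.3.** *Let $p\in[1,\infty]$ and let the maximum degree be at most three. An interval of indices on which $\|s^k\|_1$ is constant contains $O(n^2\log n)$ improving steps.*

*Proof.* On this interval, $g^k=\|s^k\|_1-r^k$ is nonincreasing. Count only those improving steps $k$ for which $k+1$ is in the interval and $g^{k+1}>0$. This omits at most two steps.

For a counted step we have $g^k>0$, and (2.4) and (2.6) give

$$
0<g^{k+1}\le\sum_{|s_i^k|\le\tau^k}|s_i^k|\le g^k-\tau^k\le(1-1/n)g^k.
$$

Let $\nu_k$ be the largest term of this sum. Then $g^{k+1}/n\le\nu_k\le g^k$. If $\nu_k=\nu_{k'}$ for counted steps $k<k'$, then $g^{k+1}\le ng^{k'}$, so at most $n\ln n$ counted steps lie strictly between them.

Each value of $\nu_k$ therefore occurs at most $n\ln n+2$ times. By (2.3), there are at most $4n$ possible values. ∎

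**Theorem 4.4 (polynomial upper bound).** *For any positive weights, any initial point with $F(x^0)>0$ and any tie-breaking rule, the number of improving steps of SI is*

1. *$O(n^4\log n)$ if $p>1$ and the maximum degree is at most three;*
2. *$O(n^2\log n)$ if $p=1$ and the maximum degree is one.*

*The implied constants are absolute.*

*Proof.* For $p>1$, Eq. (4.1) shows that $\|s^k\|_1$ is nondecreasing. It also shows that $\|s^k\|_1<\|s^{k+1}\|_1$ implies $\operatorname{cut}(S^k)<\operatorname{cut}(S^{k+2})$. By Lemmas 4.1 and 4.2, this happens at most $36n^2$ times. Apply Lemma 4.3 to the intervals in between.

For maximum degree one, $|s_i^k|=d_i$ for all $k$, so Lemma 4.3 applies to the whole run. ∎

### 4.2. Maximum degree four

Lemma 4.1 also transfers the lower bound of Michel and Scott to SI, once their negative weights are removed.

**Theorem 4.5.** *For every $h\ge1$, there is a graph with $n=10h+4$ vertices, positive weights and maximum degree four, together with an initial point in $\{\pm1\}^n$, from which SI makes at least $3^h/n$ improving steps for every $p>1$ and every tie-breaking rule.*

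*Proof.* The graph of [MS23, Section 2] starts with an edge $v_{0,1}v_{0,8}$ of weight $7$. For $1\le j\le h$, it contains a path $v_{j,1},\ldots,v_{j,8}$ with weights $8^j(7,5,5,3,3,1,1)$. The vertices $v_{j,2},v_{j,4},v_{j,6}$ are joined to $v_{j-1,1}$ with weights $8^j,-8^j,8^j$. The vertices $v_{j,3},v_{j,5},v_{j,7}$ are joined to $v_{j-1,8}$ with weights $1,-1,1$. A pendant path with weights $8^{h+1},2\cdot8^{h+1}$ is attached to $v_{h,1}$. Inspection of these weights shows that every gain is a nonzero integer.

By [MS23, Theorem 2.1] and its proof, there is an initial cut, alternating along each path $v_{j,1},\ldots,v_{j,8}$, from which the maximal sequence of improving flips is unique and has length at least $3^h$. In this sequence, $v_{j,3},v_{j,4}$ always flip consecutively in this order, and so do $v_{j,5},v_{j,6}$.

For each $j$, move $v_{j,4}$ and $v_{j,5}$ across the initial cut and negate the edges leaving this pair. All gains are preserved. The negative edges are now $v_{j,3}v_{j,4}$ and $v_{j,5}v_{j,6}$, and they are initially uncut.

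Replace each such edge $uv$, of weight $-w$ and with $u$ flipping first, by a path $u,y,v$ with weights $w,w-\frac12$. Put $y$ opposite to $u$. When all the new paths are fully cut, each $y$ has negative gain and the old gains have changed by at most $\frac12$. After $u$ flips, the only positive gain is that of $y$, namely $\frac12$. After $y$ flips, the only positive gain is that of $v$, whose flip makes the path fully cut again. Thus the improving sequence remains unique, with $u,v$ replaced by $u,y,v$. Moreover, no signed sum of the weights at a vertex vanishes.

By Lemma 4.1, the sets $S^k$ follow this sequence and advance by at most $n$ flips per step. It remains to show that $g^k>0$ before the sequence ends.

Suppose $g^k=0$. No $s_i^k$ vanishes, so $z^k=\operatorname{sign}(s^k)$. The first vertex $i$ of $S^k$ in the order has $\bar p_i=s_i^k>0$, and hence all keys on $S^k$ are positive. Similarly, all keys outside $S^k$ are negative. The gain of any vertex $i$ equals $-z_i^k\bar p_i<0$, so the sequence has ended. All earlier steps are therefore improving by (2.6). ∎

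## 5. Conclusion and outlook

Theorems 3.1, 4.4 and 4.5 classify SI on weighted graphs of maximum degree $\Delta$. Over all initial points, the number of improving steps is polynomial in $n$ exactly when $\Delta\le1$ for $p=1$, and exactly when $\Delta\le3$ for $p>1$. For $p=1$, the spectral start gives neither polynomial convergence nor a ratio above $1/2$ on paths. Unless $\mathrm P=\mathrm{PSPACE}$, no implementation can compute the same final cut value on all weighted paths in polynomial time.

The exponential examples necessarily use large weights. For integer weights, Lemma 2.1 shows that every improving step reaches or passes a new integer value of $F$, so there are at most $2\sum_{e\in E}w_e$ such steps. Our results are therefore consistent with the experiments in [SZZ18]. We leave open the exact exponential rate on paths, and whether Theorem 4.5 also holds from the spectral start.
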